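# Exact Caching Revenue under Sequentially Interactive Local Differential Privacy on Large Catalogs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A content provider that learns popularity through local differential privacy (LDP) chooses both its questions and its cache. We determine the best expected revenue over all sequentially interactive $\epsilon$-LDP protocols, exactly, as the catalog size $F$ tends to infinity with $tF^2$ users and fixed $\epsilon$. Files have equal sizes and i.i.d. popularity weights. The weight law has mean one and its support has a finite accumulation point, which covers Zipf profiles with exponent in $(0,1)$. The limit is given by a control problem for a single file observed in Brownian noise, whose information rate is confined to an explicit region. An $R$-round protocol attains the optimal hit ratio with $1+3/R$ times as many users. It need not know the weight law, provided that law has a finite moment of some order above one. Ranking files by optimized unary encoding is strictly suboptimal at every privacy level and every cache fraction in $(0,1)$. Even fully interactive protocols save at most an explicit factor below four over it. This factor is reached as $t\to\infty$ when the weights have a positive continuous density near the caching threshold.**

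***Index Terms*—Caching, local differential privacy, interactive protocols, mean-field control**

## I. Introduction

In an information-centric network, a content provider (CP) leases storage at access points (APs) and fills it with popular files. Popularity must be learned from users, whose preferences are sensitive. In [1], Zhang et al. collect the preferences with the dBitFlip mechanism [2], place an ambiguity set around the noisy histogram, and maximize the worst-case revenue. Their simulations show how the revenue of that scheme changes with the privacy budget and the number of users.

This leaves open how much revenue privacy itself costs. The CP may use any private mechanism, and it may redesign the mechanism after each answer. Order-optimal bounds cannot settle the question. With $F$ files, the passage from a useless survey to a perfect one takes place while the number of users is of order $F^2$, so the revenue depends on the constants that such bounds omit. Moreover, adaptive questions couple all the files, and the posterior of the popularity vector is not a product.

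In this paper, we solve the problem for large catalogs with i.i.d. weights, under the model of Section III. The contributions are as follows.

- We identify the *rate region* of LDP, which describes how one batch of users can divide information among the files.
- We prove that the optimal hit ratio over all sequentially interactive protocols converges to the value of a single-file control problem constrained by this region. The same holds for every bounded continuous payoff that is additive over files.
- We give an $R$-round protocol that attains the optimal hit ratio with $1+3/R$ times as many users. Under a moment condition, it learns the weight law from the reports.
- We find the largest saving over optimized unary encoding (OUE) in closed form. It equals $\cosh^2(\epsilon/2)$ for $\epsilon\le\ln3$ and $4e^\epsilon/(1+\sqrt{1+e^\epsilon})^2$ otherwise. The bound also holds for fully interactive protocols.

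Section II discusses earlier work, and Section III gives the model. Section IV states and proves the main theorem. Section V evaluates the optimum, and Section VI concludes.

**TABLE I: Notation List**

| Symbol | Definition |
|---|---|
| $F,\ U$ | Numbers of files and of surveyed users |
| $\theta_i,\ \nu$ | Weight of file $i$, and the law of the weights |
| $\beta_i,\ \kappa$ | Cached fraction of file $i$, and capacity divided by $F$ |
| $w$ | $e^\epsilon$ |
| $\mathcal A$ | Rate region |
| $a_0,\ a^*$ | Rate of OUE, and the largest possible rate |
| $V(t,\kappa)$ | Value of the single-file control problem |
| $H(b,\kappa)$ | Best hit ratio from Gaussian observations of precision $b$ |

## II. Related Work

Minimax rates under LDP were developed in [4]. In [5], the authors showed that sequential interaction does not change the order of the sample complexity of learning a discrete distribution when $\epsilon\le1$. Fully interactive protocols were studied in [10], [11]. These results do not determine leading constants. OUE was introduced in [3]. Exact constants for frequency estimation under squared error appear in [6], [7]. In [8], the authors showed that mechanisms with two likelihood values per output are extremal, and our mechanisms have this form. In [9], the author obtained efficient two-step private estimators in fixed parametric models. In our regime, the dimension grows and the weight of each file remains uncertain when the survey ends.

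Our proofs borrow several ideas. Reducing many parallel decisions to one Bayes problem goes back to Robbins [13]. Concentrating later measurements on undecided coordinates is the principle of distilled sensing [14]. In [15], the author identified limits of controlled particle systems through a martingale problem for their empirical measure, and we follow that method. In [12], the author compared privatized mixtures by matching moments, which is related to our replacement of the prior. The new steps are the rate region, the decoupling of an arbitrary protocol into single-file experiments that respect this region, and the matching protocol.

## III. Network Model and Preliminaries

### A. System Description

There are $F$ files of unit size. Their weights $\theta_1,\dots,\theta_F$ are i.i.d. with law $\nu$, and their popularities are $p_i=\theta_i/\sum_l\theta_l$. We ignore the event of vanishing probability on which the denominator is zero. Throughout, **$\nu$ is a law on $[0,\infty)$ with mean one whose support has a finite accumulation point.** Every mean-one law with a density qualifies. If $\xi$ is uniform on $(0,1)$, then $\theta=(1-z)\xi^{-z}$ gives the Zipf profile with exponent $z\in(0,1)$.

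Given $p$, the $U=\lfloor tF^2\rfloor$ surveyed users have independent preferences with law $p$. After the survey, the CP chooses leases $y\in\{0,1\}^M$ and a placement $\beta\in[0,1]^F$ with $\sum_i\beta_i\le\kappa_yF$. Here $\kappa_yF$ is the capacity of the leased APs. Its revenue, normalized by the demand volume, is

$$-\sum_mk_my_m+\phi^{(c)}+(\phi^{(a)}-\phi^{(c)})\sum_ip_i\beta_i. \tag{1}$$

The prices $k_m$ and the profits $\phi^{(a)}\ge\phi^{(c)}$ are those of [1]. They are fixed as $F\to\infty$, as are $\kappa_y$, $\epsilon>0$ and $t>0$. We call $\sum_ip_i\beta_i$ the *hit ratio*. Unlike in the second stage of [1], the placement must be chosen from the reports alone. Expectations include the weights.

### B. Threat Model

Users follow the protocol and trust no other party. The entire transcript, including the public coins, may be observed. A protocol may depend on $\nu$ unless we say otherwise.

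### C. Local Differential Privacy Preliminaries

***Definition 1:*** In a *sequential* $\epsilon$-LDP protocol, each user sends one message, through a channel chosen from the public coins and the earlier messages. If $\varphi_j(i)$ is the density of user $j$'s message under preference $i$, we require

$$\varphi_j(i)\le w\,\varphi_j(i')\quad\text{for all }i,i'. \tag{2}$$

The protocol has *$R$ rounds* if the users form $R$ batches and each channel depends only on the coins and the earlier batches. In a *fully interactive* protocol, users may speak repeatedly. Given preferences $i_1,\dots,i_U$, its transcript has a density $\prod_j\varphi_j(i_j)$, where each factor depends on the transcript and satisfies (2).

Besides standard limit theorems and Sion's minimax theorem [17], we use the Dovbysh–Sudakov theorem [16]. It concerns an infinite random symmetric positive semidefinite array whose law is invariant under simultaneous finite permutations of rows and columns. Such an array has the law of

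$$\big(\langle h_i,h_l\rangle+d_i\mathbf 1_{i=l}\big)_{i,l}, \tag{3}$$

where the pairs $(h_i,d_i)\in\ell_2\times[0,\infty)$ are i.i.d. given a random probability measure.

## IV. Caching Revenue Maximization over All Sequential Protocols

### A. The Rate Region and the Optimal Revenue

Let $v(\mu,c)=(\mu-c)(wc-\mu)$. This is the largest variance of a variable in $[c,wc]$ with mean $\mu$.

***Definition 2:*** A *template* is a random triple $(a,c,\mu)$ with $a\ge0$, $c\in[1/w,1]$ and $\mu\in[c,wc]$, such that $a$ and $c$ are independent and

$$\mathbb E[\mu\mid a]=\mathbb E[\mu\mid c]=1,\qquad a\le\mathbb E[v(\mu,c)\mid a]. \tag{4}$$

The *rate region* $\mathcal A$ is the set of laws of $a$ over all templates.

Since $v$ is concave in $\mu$, we may replace $\mu$ by $\mathbb E[\mu\mid a,c]$ and write it as $\mu(a,c)$. Define

$$a_0=\frac{(w-1)^2}{4w},\qquad a^*=\begin{cases}a_0(1+a_0),&w\le3,\\[2pt] (w-1)^2/(1+\sqrt{1+w})^2,&w\ge3.\end{cases} \tag{5}$$

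Then $a_0<a^*<4a_0$. The *flat template* is $a=a_0$, $c=c_0:=(1+w)/(2w)$, $\mu=1$.

***Lemma 1:*** (i) Every law in $\mathcal A$ is supported on $[0,a^*]$.

(ii) $\mathcal A$ is weakly closed. If jointly distributed $a,a'$ have laws in $\mathcal A$, then so does $sa+(1-s)a'$ for $s\in[0,1]$.

(iii) If $0<a<a^*$, then $(1-m)\delta_0+m\delta_a\in\mathcal A$ for all sufficiently small $m$.

*Proof:* For (i), we show that the maximum of $\mathbb Ev(\mu,c)$ subject to $\mathbb E\mu=1$ is $a^*$.

Let $w\le3$. The maximum of $v(\mu,c)-2a_0(\mu-1)$ over real $\mu$ is

$$(w-1)^2c^2/4-a_0\big((1+w)c-2\big)+a_0^2.$$

This is convex in $c$ and equals $a^*$ at $c=1/w$ and $c=1$. Put $z=(w^2-1)/(4w)$. The bound is attained by $(c,\mu)=(1,1+z)$ and $(1/w,1-z)$ with equal probabilities. These pairs are feasible because $w\le3$.

Let $w\ge3$. The arithmetic-geometric mean inequality gives

$$v(\mu,c)\le k(c)^2(\mu-1/w),\qquad k(c)=\sqrt{wc-1/w}-\sqrt{c-1/w}.$$

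The function $k$ first decreases and then increases, and $k(1/w)\le k(1)$ because $w\ge3$. Hence $\mathbb Ev\le k(1)^2(1-1/w)=a^*$. For equality, take $c=1$ and $\mu=1/w+(1-1/w)\sqrt{1+w}$ with probability $1/\sqrt{1+w}$, and take $c=\mu=1/w$ otherwise.

For (ii), templates take values in a compact set. Independence and (4), tested against continuous functions, pass to weak limits. For the average, toss an independent coin that selects the first template with probability $s$ and the second otherwise.

For (iii), move a maximizing pair slightly towards $(c_0,1)$. This gives $(c,\mu)$ with $\mathbb E\mu=1$ and $\mathbb Ev\ge a$, where $c$ stays away from $1/w$ and $1$. Use $\mu$ at rate $a$ and $1-m(\mu-1)/(1-m)$ at rate zero. The latter lies in $[c,wc]$ for small $m$. ■

***Definition 3:*** A *design* of horizon $t$ consists of a continuous martingale $(Y_s)_{s\le t}$ and a random variable $\beta\in[0,1]$ under a probability $Q$. We require $Y_0=0$ and a bounded quadratic variation $D$. Put

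$$L_s^x=e^{xY_s-x^2D_s/2},\qquad P(d\theta,d\omega)=\nu(d\theta)L_t^\theta(\omega)Q(d\omega). \tag{6}$$

The design is *admissible* if, for all $s<s'$,

$$\text{the law of }\ \frac{D_{s'}-D_s}{s'-s}\ \text{ under the probability }\theta P\text{ belongs to }\mathcal A. \tag{7}$$

Its optimal value is

$$V(t,\kappa)=\sup\{\mathbb E_P[\theta\beta]:\ \text{admissible designs with }\mathbb E_P\beta\le\kappa\}. \tag{8}$$

In other words, one file is observed through $dY=\theta a_s\,ds+\sqrt{a_s}\,dB_s$. The observer adapts the rate $a_s$, and the popularity-weighted law of the rate must stay in $\mathcal A$. For comparison, let $H(b,\kappa)$ be the largest $\mathbb E[\theta\beta]$ with $\mathbb E\beta\le\kappa$ when $\beta$ is chosen from one observation $\theta+N(0,1/b)$.

***Theorem 1:*** Under the model of Section III, the following hold for $\kappa\in(0,1)$ as $F\to\infty$.

(a) The supremum of the expected hit ratio over sequential $\epsilon$-LDP protocols with $\lfloor tF^2\rfloor$ users and capacity $\kappa F$ converges to $V(t,\kappa)$. The optimal expected revenue converges to

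$$\max_y\Big\{-\sum_mk_my_m+\phi^{(c)}+(\phi^{(a)}-\phi^{(c)})V(t,\kappa_y)\Big\}.$$

(b) Let $r$ be bounded and continuous, and drop the capacity constraint. The supremum of $\mathbb E\,F^{-1}\sum_ir(\theta_i,\beta_i)$ over the same protocols converges to the supremum of $\mathbb E_P\,r(\theta,\beta)$ over admissible designs.

(c) For each $R\ge1$, there are $R$-round protocols with at most $(1+3/R)tF^2$ users and expected hit ratio at least $V(t,\kappa)-o(1)$. One sequence of such protocols, independent of $\nu$, does this for every $\nu$ with a finite moment of some order above one.

(d) Fully interactive protocols with $\lfloor tF^2\rfloor$ users have expected hit ratio at most $H(a^*t,\kappa)+o(1)$.

### B. Analysis of an Arbitrary Protocol

Revealing all the other weights would turn a protocol into an experiment on one file. However, that experiment would be credited with information that concerns only the total weight of a large group of files. We remove this information by inserting a small hidden Gaussian component into the weights, which the protocol cannot detect.

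*1) Three Lemmas:* The first lemma simulates an adaptive observation from a fixed Gaussian one.

***Lemma 2:*** Suppose that $0\le D\le b$ and that $Q_x=e^{xY-x^2D/2}Q$ is a probability for every real $x$. There is a randomized map, independent of $x$, that turns a sample of $N(xb,b)$ into a sample of $Q_x$ together with a remainder $G$. Given that sample, $G$ has law $N(x(b-D),b-D)$.

*Proof:* Adjoin such a $G$ to $Q_x$. The joint density relative to $x=0$ is $e^{x(Y+G)-x^2b/2}$. It integrates to one for all $x$, so $Y+G$ has law $N(xb,b)$. The conditional law given $Y+G$ does not depend on $x$, and we sample from it. ■

Fix $C_0=w^2t$. Let $\mathcal G$ be the set of entire functions $\Gamma$ that are real on $\mathbb R$ and satisfy $|\Gamma(x+\mathrm iy)|\le e^{C_0y^2/2}$. By Cauchy's estimates, the derivatives of each order are bounded on $\mathbb R$, uniformly over $\mathcal G$.

***Lemma 3:*** There are numbers $\tau_K\to0$ and laws $\tilde\nu_K\to\nu$ in total variation such that $K\tau_K^2\to\infty$ and

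$$K\sup_{\Gamma\in\mathcal G}\Big|\int\Gamma\,d\big(\tilde\nu_K*N(0,\tau_K^2)-\nu\big)\Big|\to0. \tag{9}$$

*Proof:* Let $\psi$ range over bounded measurable functions with $\int\psi\,d\nu=0$. The set $\mathcal G$ is convex, symmetric and compact for locally uniform convergence. Sion's theorem gives

$$\inf_\psi\sup_\Gamma\int(\tfrac12\Gamma''+\Gamma\psi)\,d\nu=\sup_\Gamma\inf_\psi\int(\tfrac12\Gamma''+\Gamma\psi)\,d\nu.$$

The inner infimum on the right is $-\infty$ unless $\Gamma$ is constant on the support of $\nu$. In that case $\Gamma$ is constant everywhere, because the support has an accumulation point. Both sides are therefore zero.

Given $\eta>0$, choose $\psi$ for which the supremum is at most $\eta$. For small $\tau$, the measure $\tilde\nu=(1+\tau^2\psi)\nu$ is a probability. Taylor's formula bounds the supremum in (9) by $\eta\tau^2+O_\psi(\tau^4)$. Take $\tau^2=1/(K\sqrt\eta)$ and let $\eta\to0$ sufficiently slowly with $K$. ■

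***Lemma 4:*** For each $K$, let $\theta_i\ge0$ and $a_i\in[0,C]$, $i\le K$, be deterministic. Suppose that their empirical law converges to the law of a pair $(\theta,a)$ with $\theta\sim\nu$, and that $K^{-1}\sum_i\theta_i\to1$. Suppose also that there are random $c\in[1/w,1]$ and $\ell\in[c,wc]^K$ with

$$\mathbb E\ell_i=1,\qquad \operatorname{Cov}(\ell)\succeq\operatorname{diag}(a_i),\qquad \mathbb E\Big|\frac1K\sum_i\theta_i(\ell_i-1)\Big|\to0.$$

Then the $\theta$-weighted law of $a$ belongs to $\mathcal A$.

*Proof:* The empirical laws of the weights are uniformly integrable, so $\vartheta=\max_i\theta_i/\sum_i\theta_i\to0$. Round the $a_i$ down to a uniform grid of $\lceil\vartheta^{-1/2}\rceil$ values, and group the indices by rounded value. Draw an index $I$ with probability proportional to $\theta_i$, independently of $(c,\ell)$. Let $\bar a$ be its rounded rate, and let $\mu$ be the $\theta$-weighted mean of $\ell$ over its group. Then $\mathbb E[\mu\mid\bar a]=1$, and $\mathbb E[\mu\mid c]\to1$ in $L^1$.

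Let $\pi_i$ be the share of $\theta_i$ in its group. The covariance bound gives

$$\mathbb E[(\ell_I-\mu)^2\mid I=i]\ge a_i(1-\pi_i)^2\ge a_i-2C\pi_i.$$

For fixed $(c,\ell)$, the weighted variance within a group is at most $v(\mu,c)$. Hence

$$\mathbb E[v(\mu,c)\mid\bar a]\ge\bar a-2C\,\mathbb E[\pi_I\mid\bar a].$$

Since $\mathbb E\pi_I\le\lceil\vartheta^{-1/2}\rceil\vartheta\to0$, every weak limit of $(\bar a,c,\mu)$ is a template with the required marginal. ■

*2) The Converse:* We now describe every possible limit of a protocol.

***Proposition 1:*** Consider sequential protocols with $\lfloor tF^2\rfloor$ users and outputs $\beta\in[0,1]^F$. Every subsequential limit in law of $F^{-1}\sum_i\delta_{(\theta_i,\beta_i)}$ is almost surely the law of $(\theta,\beta)$ under an admissible design. For fully interactive protocols, it is almost surely a law obtainable from one observation $\theta+N(0,1/(a^*t))$.

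*Proof:* Relabel the files by a public uniform permutation, so that they are exchangeable. In the sequential case, let $\mathbb T$ be the set of rational multiples of $t$ in $[0,t]$. In the fully interactive case, let $\mathbb T=\{0,t\}$. All times below belong to $\mathbb T$, and we pass to subsequences freely.

*Step 1: The experiment on $K$ files.* Fix $K$. Let $p^0$ be the popularity vector obtained by setting $\theta_1,\dots,\theta_K$ to zero. Let $\ell_j\in[1/w,w]^K$ have entries $\varphi_j(i)/\langle p^0,\varphi_j\rangle$, and put

$$S_s=\frac1F\sum_{j\le sU/t}(\ell_j-\mathbf 1),\qquad J_s=\frac1{F^2}\sum_{j\le sU/t}(\ell_j-\mathbf 1)(\ell_j-\mathbf 1)^\top.$$

The entries of $J_s$ are bounded by $C_0$. For fixed $u\in\mathbb R^K$,

$$\prod_{j\le sU/t}\Big(1+\frac{u\cdot(\ell_j-\mathbf 1)}F\Big)=\exp\Big(u\cdot S_s-\tfrac12u^\top J_su+O_u(1/F)\Big). \tag{10}$$

Run the protocol on $p^0$. In the sequential case, the product is a martingale with mean one. In the fully interactive case, it has mean one at $s=t$, because $\prod_j\langle q,\varphi_j\rangle$ integrates to one for every real vector $q$ with sum one.

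It follows that all exponential moments of $S$ are bounded in $F$. Thus $\omega=(S,J,\beta_1,\dots,\beta_K)$ has a limit law $Q_K$ as $F\to\infty$. By uniform integrability,

$$\mathcal L_s^u=\exp(u\cdot S_s-\tfrac12u^\top J_su)$$

is a $Q_K$-martingale for every $u$.

If the first $K$ weights equal $x$, the true likelihood ratio is (10) at $s=t$, with $u=Fx/\sum_i\theta_i\to x$. By Le Cam's third lemma, the true law of $(\theta_1,\dots,\theta_K,\omega)$ converges to

$$P_K=\nu^{\otimes K}(d\theta)\,\mathcal L_t^\theta\,Q_K(d\omega).$$

Replacing $p^0$ by $p$ in the definition of $\ell_j$ changes $J$ by $o_P(1)$. After this replacement, $J$ is a corner of an exchangeable $F\times F$ array. Hence the $P_K$-laws of $(\theta,J,\beta)$ are the marginals of one infinite exchangeable array.

*Step 2: Inserting Gaussian noise.* Take $\tau=\tau_K$ and $\tilde\nu_K$ from Lemma 3. Define a law $\tilde P_K$ of $(\theta,\omega)$ as follows. Draw $\theta\sim\tilde\nu_K^{\otimes K}$ and $Z\sim N(0,\tau^2I)$ independently, and then draw $\omega$ from $\mathcal L_t^{\theta+Z}Q_K$.

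Suppose that $|\Psi(\theta,\omega)|\le1$, and that changing one $\theta_i$ changes $\Psi$ by $O(1/K)$. We claim that

$$\mathbb E_{P_K}\Psi-\mathbb E_{\tilde P_K}\Psi\to0. \tag{11}$$

Replace the coordinates one at a time. At coordinate $i$, condition on the other weights and noises. Write $\Psi=\Psi_0+O(1/K)$, where $\Psi_0$ is $\Psi$ with $\theta_i$ set to zero. As a function of $u_i$, the integral $\int\Psi_0\mathcal L_t^u\,dQ_K$ belongs to $\mathcal G$, because $J_{t,ii}\le C_0$. Its contribution is $o(1/K)$ by (9).

The two joint laws of $(\theta_i,\omega)$ differ in total variation by $O(\|\tilde\nu_K-\nu\|_{TV}+\tau)=o(1)$, by the first-derivative bound on $\mathcal G$. The remainder therefore also contributes $o(1/K)$. Summing over $i$ proves (11).

Gaussian integration gives

$$\mathbb E_Z\mathcal L_s^{x+Z}=\big(\mathbb E_Z\mathcal L_s^Z\big)\exp\big(x\cdot\tilde S_s-\tfrac12x^\top\tilde J_sx\big), \tag{12}$$

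where $\tilde S=(I+\tau^2J)^{-1}S$ and $\tilde J=J(I+\tau^2J)^{-1}$. The left side is a positive $Q_K$-martingale. Taking the ratio at $x=\theta+u$ and $x=\theta$, we find that under $\tilde P_K$, given $\theta$,

$$\exp\big(u\cdot(\tilde S_s-\tilde J_s\theta)-\tfrac12u^\top\tilde J_su\big)\quad\text{is a martingale}. \tag{13}$$

For each file, define

$$Y_i=\tilde S_i-\sum_{l\ne i}\tilde J_{il}\theta_l,\qquad D_i=\tilde J_{ii},\qquad\omega_i=(Y_i,D_i,\beta_i).$$

By (13) and $D_i\le C_0$, the empirical measures of $(\theta_i,\omega_i)$ are tight in the product topology. Let $\mathfrak M$ be a limit in law under $\tilde P_K$. Its $\theta$-marginal is $\nu$.

By (11), the $(\theta,D,\beta)$-marginal of $\mathfrak M$ is also the limit under $P_K$. By exchangeability, averages of a bounded function over $K$ files and over $F$ files differ by $O(K^{-1/2})$ in $L^2$. Therefore the $(\theta,\beta)$-marginal of $\mathfrak M$ has the limit law in the statement.

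*Step 3: The files decouple.* Apply (3) to the infinite array $J_s$. On an extension of the probability space, its $K\times K$ corner is $A+B$. Here $A$ is diagonal with entries in $[0,C_0]$, and $B$ is the Gram matrix of $h_1,\dots,h_K$.

Split each $h_i$ after its first $n$ coordinates. Then $B=B_1+B_2$ with both terms positive semidefinite and $\operatorname{rank}B_1\le n$. By the law of large numbers, almost surely

$$\lim_{n\to\infty}\limsup_{K\to\infty}K^{-1}\operatorname{tr}B_2=0.$$

The function $g(x)=x/(1+\tau^2x)$ is operator monotone, 1-Lipschitz and bounded by $\tau^{-2}$. Thus $g(A+B_2)-g(A)$ is positive semidefinite with trace at most $\operatorname{tr}B_2$. By the resolvent identity, $g(A+B)-g(A+B_2)$ has rank at most $n$, and its norm is at most $\tau^{-2}$. In trace norm,

$$\frac1K\|\tilde J_s-A\|_*\le\frac n{K\tau^2}+\frac{\operatorname{tr}B_2}K+C_0^2\tau^2. \tag{14}$$

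Since $K\tau^2\to\infty$, the left side tends to zero. The trace norm dominates the Frobenius norm, so

$$K^{-2}\sum_{i\ne l}|\tilde J_{s,il}|\to0 \tag{15}$$

in $P_K$-probability. By (11), this also holds in $\tilde P_K$-probability.

For $s<s'$, apply (3) also to $J_{s'}-J_s$, and call its diagonal part $(d_i)$. The proof of (14) applies to the sum of the two decompositions, which is a decomposition of $J_{s'}$. Consequently,

$$J_{s'}-J_s\succeq\operatorname{diag}(d_i),\qquad \frac1K\sum_i|D_{i,s'}-D_{i,s}-d_i|\to0 \tag{16}$$

in $P_K$-probability.

*Step 4: The rate constraint.* Return to finite $F$ under the true law. Put $\ell_j^\circ(i)=\varphi_j(i)/\langle p,\varphi_j\rangle$ for all $i\le F$, and $c_j=\min_i\ell_j^\circ(i)$. Then $c_j\in[1/w,1]$ and $\ell_j^\circ(i)\in[c_j,wc_j]$.

For each $j$, the $F$ variables $\theta_i(\ell_j^\circ(i)-1)$ are exchangeable and sum to zero. Truncating the weights at $K^{1/4}$ gives

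$$\mathbb E\Big|\frac1K\sum_{i\le K}\theta_i(\ell_j^\circ(i)-1)\Big|\le wK^{-1/4}+2w\,\mathbb E[\theta;\theta>K^{1/4}]. \tag{17}$$

Let $\Xi$ be the empirical law of $(c_j,\ell_j^\circ(1),\dots,\ell_j^\circ(K))$ over $sU/t<j\le s'U/t$. It lives on a compact set, so we may include it in the limit $F\to\infty$. In that limit, $\ell$ has mean $\mathbf 1$ under $\Xi$, because $S$ is tight. Its covariance is $(J_{s'}-J_s)/(s'-s)$. By Fatou's lemma, the expectation of $\int|K^{-1}\sum_i\theta_i(\ell_i-1)|\,d\Xi$ is at most the right side of (17), which tends to zero with $K$.

Now use (16) and Skorokhod's representation, and apply Lemma 4 with $a_i=d_i/(s'-s)$. Almost surely, (7) holds under $\theta\,\mathfrak M$ for all $s<s'$ in $\mathbb T$.

*Step 5: The single-file dynamics.* We show that $\mathfrak M$ almost surely has two properties, with $L$ as in (6).

(A) For rational $u$, the process $L_s^{\theta+u}/L_s^\theta$ is a martingale in the filtration generated by $\theta$, $Y$ and $D$.

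(B) The measure $\mathfrak M(dx,d\omega)\,\nu(dx')\,L_t^{x'}(\omega)$ is symmetric in $(x,x')$.

Each property amounts to countably many identities $\int\chi\,d\mathfrak M=0$. It suffices to show that $K^{-1}\sum_i\chi(\theta_i,\omega_i)\to0$ in $L^2(\tilde P_K)$. The functions used below are continuous and have bounded second moments, so the identities pass to the limit and the terms $i=l$ are negligible.

For (A), let $\chi=\psi\cdot(W-1)$. Here $\psi$ is a bounded continuous function of $\theta$ and finitely many coordinates up to time $s$, and $W$ is the ratio of the proposed martingale at times $s'$ and $s$. Apply (13) to $ue_i$, $ue_l$ and $u(e_i+e_l)$. For $i\ne l$, it gives

$$\mathbb E[\chi_i\chi_l]=\mathbb E\Big[\psi_i\psi_lW_iW_l\big(1-e^{-u^2(\tilde J_{s',il}-\tilde J_{s,il})}\big)\Big].$$

The average over $i\ne l$ tends to zero by (15) and the Cauchy–Schwarz inequality.

For (B), let $\psi(x,x',\omega)$ be continuous and antisymmetric in $(x,x')$. Assume it has compact support in $x,x'$ and finitely many coordinates of $\omega$, including $(Y_t,D_t)$, and depends on no others. Put

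$$\chi_K(x,\omega)=\int\psi(x,x',\omega)L_t^{x'}(\omega)\,\tilde\nu_K(dx').$$

These functions are bounded and equicontinuous, and they converge uniformly to the same integral against $\nu$. By antisymmetry, $\int\chi_K(x,\omega)L_t^x(\omega)\,\tilde\nu_K(dx)=0$.

Fix $i\ne l$. Obtain $\omega_i^\circ$ from $\omega_i$ by deleting the term $\tilde J_{il}\theta_l$ from the definition of $Y_i$, and define $\omega_l^\circ$ likewise. By (12), the law of $(\theta_i,\theta_l)$ given $(S,J,\beta)$ and the other weights is proportional to

$$L_t^{\theta_i}(\omega_i^\circ)L_t^{\theta_l}(\omega_l^\circ)\,e^{-\tilde J_{t,il}\theta_i\theta_l}\,\tilde\nu_K(d\theta_i)\tilde\nu_K(d\theta_l).$$

Hence

$$\mathbb E\big[\chi_K(\theta_i,\omega_i^\circ)\chi_K(\theta_l,\omega_l^\circ)\,e^{\tilde J_{t,il}\theta_i\theta_l}\big]=0.$$

The integrand vanishes unless both weights lie in a fixed compact set. By (15), removing the exponential and the superscripts changes the average over $i\ne l$ by $o(1)$. This proves (B).

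*Step 6: Conclusion.* Fix a realization of $\mathfrak M$ with these properties. Integrating $x'$ in (B) over a bounded set of positive $\nu$-measure shows that

$$\mathfrak M(dx,d\omega)=\nu(dx)L_t^x(\omega)Q(d\omega)$$

for some measure $Q$. For $\nu$-almost every $x$, the measure $L_t^xQ$ is a probability under which (A) holds. Since $D$ is bounded, (A) extends to all real $u$. Taking $u=-x$ shows that $Q$ is a probability. A change of measure then shows that every $L^u$ is a $Q$-martingale.

The measures $Q$ and $\theta\,\mathfrak M$ have the same null sets in $\omega$. By Step 4 and Lemma 1(i), $0\le D_{s'}-D_s\le a^*(s'-s)$. In the fully interactive case, Lemma 2 with $b=a^*t$ finishes the proof.

In the sequential case, the increments of $Y$ are sub-Gaussian with variance parameter $a^*(s'-s)$. Thus $Y$ and $D$ extend continuously to $[0,t]$. The exponential martingales identify $Y$ as a martingale with quadratic variation $D$. Finally, (7) extends to all times because $\mathcal A$ is closed. ■

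### C. A Protocol That Attains the Optimum

*1) The Mechanism:* Fix a template and a rate $a_i$ for each file, and write $\mu_i=\mu(a_i,c)$. On the null set of rates where (4) fails, take $\mu_i=1$. Define a base law by drawing $c$ and then independent $\ell_i\in\{c,wc\}$ with means $\mu_i$. A user who prefers file $i$ reports $(c,\ell)$ with

$$\text{density }\ell_i\text{ relative to the base law}. \tag{18}$$

This is a probability because $\mathbb E_c\mu_i=1$. It is $\epsilon$-LDP because $\ell_i\le w\ell_{i'}$. For the flat template, it is exactly OUE.

*2) The Schedule:* Fix an admissible design and a small $\gamma>0$. Put $\delta=t/R$ and $b=a^*\delta$. The CP keeps a reserve of information on each file, spends it to simulate the design, and then replaces what was spent.

**Algorithm 1: Private Survey and Placement**

1. Use a flat round to obtain a reserve with approximate law $N(\theta_ib,b)$ for each file.
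2. For $r=1,\dots,R$, do the following.
   - For each file, apply Lemma 2 to the conditional law of the next increment of the design, over time $\delta$, given its simulated history. This turns the reserve into $(\Delta Y_i,\Delta D_i)$ and a remainder $G_i$.
   - If $r<R$, run (18) with rates $\Delta D_i/\delta$ and a template for (7) on this interval. Obtain an observation with approximate law $N(\theta_i\Delta D_i,\Delta D_i)$, and add it to $G_i$ to restore the reserve.
3. Draw $\beta_i$ from its $Q$-conditional law given the simulated history.

The first round uses $\lfloor bF^2/a_0\rfloor$ users, and each later round uses $\lfloor\delta F^2\rfloor$. Every round also uses $\lfloor\gamma F^2\rfloor$ further users with the flat template. The next proof specifies how the observations are formed.

***Proposition 2:*** Let $\nu_F\to\nu$ weakly be mean-one laws on $[0,\infty)$, and take for each $F$ a design of horizon $t$ that is admissible for $\nu_F$. Run Algorithm 1 on weights drawn from $\nu$. The weights, simulated histories and outputs of two files are then within $o(1)$, in total variation, of two independent copies of that design with prior $\nu$. Moreover,

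$$\sum_ip_i\beta_i-\mathbb E_{\nu_F}[\theta\beta]\to0,\qquad \frac1F\sum_i\beta_i-\mathbb E_{\nu_F}\beta\to0 \tag{19}$$

in probability. This remains true if $o(F)$ files of total weight $o(F)$ are set aside with $\mu_i=1$ and $\beta_i=0$.

*Proof:* First consider one round after the first, conditional on the past and the weights. Let $T_i$ be the sum of $(\ell_i-\mu_i)/F$ over its users, including the additional flat users. Put

$$v_i=\delta\,\mathbb E_cv(\mu_i,c)+\gamma a_0,\qquad e_F=\mathbb E_c\Big|\sum_lp_l\mu_l-1\Big|.$$

Then $v_i\ge\Delta D_i+\gamma a_0$ outside the exceptional set of rates.

A report has density $\sum_lp_l\ell_l$ relative to the base law. Under the base law, given $c$, the variables $\ell_l-\mu_l$ are independent and centered. Hence, for bounded $\theta_1,\theta_2$ and $F^{-1}\sum_l\theta_l\to1$,

$$\mathbb ET_i=\theta_iv_i+o(1),\quad \operatorname{Var}T_i=v_i+O(e_F)+o(1),\quad \operatorname{Cov}(T_1,T_2)=o(1)$$

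for $i=1,2$. The summands are $O(1/F)$. If $e_F\to0$, the central limit theorem makes $T_1/v_1$ and $T_2/v_2$ asymptotically independent with laws $N(\theta_i,1/v_i)$.

Add independent Gaussian noise of variance $(\Delta D_i+\gamma a_0/2)^{-1}-v_i^{-1}$. This variance is bounded away from zero, so the convergence now holds in total variation. It is uniform over designs, because the parameters of the limiting Gaussians lie in a compact set. Further noise and rescaling give $N(\theta_i\Delta D_i,\Delta D_i)$. The first round is handled in the same way, with $e_F=0$.

We now prove the two-file statement by induction on the rounds, including the reserves. Lemma 2 preserves it, and the exceptional rates have vanishing probability. It remains to check that $e_F\to0$ in probability.

By the induction hypothesis and exchangeability, empirical averages of uniformly bounded measurable functions of weight and history concentrate at their means. Truncation extends this to averages weighted by $\theta_i$. Therefore, uniformly in $c$,

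$$\sum_lp_l\mu_l-\mathbb E_\nu[\theta\mu(a,c)]\to0\quad\text{in }L^1.$$

For $|\psi|\le1$, the map $x\mapsto\int\psi L_t^x\,dQ$ is bounded by one and is $\sqrt{a^*t}$-Lipschitz. Also, the probabilities $x\,\nu_F(dx)$ converge weakly to $x\,\nu(dx)$. We may thus replace $\nu$ by $\nu_F$ at a uniform cost of $o(1)$. By (4), $\mathbb E_{\nu_F}[\theta\mu(a,c)]=1$ for almost every $c$. Hence $e_F\to0$.

The same argument with $\beta$ in place of $\mu$, with and without the weights, proves (19). Files that are set aside change each average by $o(1)$. ■

### D. Solution of the Revenue Maximization Problem

*Proof of Theorem 1:* The weights are i.i.d. and integrable, so the hit ratio converges jointly with the empirical law in Proposition 1. The capacity constraint passes to the limit almost surely. The leasing decision takes finitely many values and can be included in the limit. This proves (d) and the upper bounds in (a) and (b).

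Algorithm 1 uses at most $\big((a^*/a_0+R-1)\delta+R\gamma\big)F^2$ users. Since $a^*<4a_0$, for small $\gamma$ this leaves at least $\gamma F^2$ users of the budget $(1+3/R)tF^2$ unused. Apply Proposition 2 with $\nu_F=\nu$ and nearly optimal designs. Scaling the placement by $1-o_P(1)$ enforces the capacity. This proves the first claim of (c).

For the lower bounds in (a) and (b), stop a design at $s=t/(1+3/R)$ and draw $\beta$ from its $Q$-conditional law given the path up to $s$. This replaces $L_t^\theta$ by $L_s^\theta$ in the law of $(\theta,\beta)$. By dominated convergence,

$$\int(1+x)\,\mathbb E_Q|L_t^x-L_s^x|\,\nu(dx)\to0\quad\text{as }s\uparrow t.$$

Apply Proposition 2 at horizon $s$, rescale the placement if needed, and let $R\to\infty$. Capacities $\kappa_y=0$ and $\kappa_y\ge1$ are trivial.

It remains to remove the knowledge of $\nu$. During the first round, let $\lfloor\gamma F^2\rfloor$ spare users report the OUE coordinates of $k=\lceil\log^3F\rceil$ pilot files. Under the moment assumption, the Marcinkiewicz–Zygmund law gives $F^{-1}\sum_i\theta_i=1+O_P(F^{-\eta})$ for some $\eta>0$.

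A pilot report has density $1+\sum_{i\le k}p_i(\ell_i-1)$. This differs uniformly by $o_P(1/F)$ from $\prod_{i\le k}(1+\theta_i(\ell_i-1)/F)$. Summing squared Hellinger distances over the users, we may use the product density at a total variation cost of $o(1)$. The $k$ estimates $T_i/(\gamma a_0)$ are then i.i.d. and independent of the other weights.

Let $\mathcal D$ be the set of mean-one laws $\nu'$ on $[0,\infty)$ for which $\nu'*N(0,1/(\gamma a_0))$ is within Kolmogorov distance $1/\log F$ of the empirical law of these estimates. The Berry–Esseen and Dvoretzky–Kiefer–Wolfowitz inequalities give $\nu\in\mathcal D$ with probability tending to one. Along such outcomes, every sequence $\nu_F\in\mathcal D$ converges weakly to $\nu$, as one sees from characteristic functions.

Among all laws in $\mathcal D$ and their admissible designs with $\mathbb E\beta\le\kappa$, choose a pair whose value is within $1/F$ of the supremum. If $\mathcal D$ is empty, cache nothing. When $\nu\in\mathcal D$, the chosen value is at least $V(t,\kappa)-1/F$. Set the pilot files aside and run Algorithm 1, whose first round does not depend on the design. Proposition 2 applies along every sequence of pilot outcomes with $\nu\in\mathcal D$ and total pilot weight at most $\sqrt F$. These outcomes have probability tending to one, which completes (c). ■

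## V. Performance Evaluation

### A. The Baseline

The baseline runs OUE and caches the files with the largest counts. By the central limit computation in Proposition 2, its hit ratio converges to $H(a_0t,\kappa)$. Let $H(\infty,\kappa)$ be the optimal limiting hit ratio when the weights are known.

### B. Privacy and Performance Analysis

***Theorem 2:*** Under the model of Section III, let $\kappa\in(0,1)$.

(a) For all $\epsilon,t>0$,

$$H(a_0t,\kappa)<V(t,\kappa)\le H(a^*t,\kappa).$$

(b) Suppose that $\nu(\lambda,\infty)=\kappa$ and that $\nu$ has a positive continuous density $\varrho$ near $\lambda$. Then

$$H(\infty,\kappa)-V(t,\kappa)\sim\frac{\varrho(\lambda)}{2a^*t}\qquad(t\to\infty). \tag{20}$$

The same equivalent holds for fully interactive protocols, taking the upper or lower limit in $F$ first. For the baseline, it holds with $a_0$ in place of $a^*$.

*Proof:* The upper bound in (a) follows from Lemmas 1(i) and 2.

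Given $X=\theta+N(0,1/b)$, the posterior mean increases with $X$. Thus $H(b,\kappa)$ is attained by $\mathbf 1\{X>x_b\}$, where $\Pr(X>x_b)=\kappa$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Implicit differentiation gives

$$\frac{\partial H}{\partial\sqrt b}=\Big(\int\phi(\sqrt b(x-x_b))\,\nu(dx)\Big)\operatorname{Var}_*(\theta)>0, \tag{21}$$

where the variance is taken under the law proportional to $\phi(\sqrt b(x-x_b))\nu(dx)$.

Fix $a\in(a_0,a^*)$, $s\in(0,t)$ and $\zeta>0$. Put $b_1=a_0s$ and $b=b_1+a(t-s)$. Observe at rate $a_0$ until time $s$, and let $X_1=Y_s/b_1$. If $|X_1-x_b|\le\zeta$, continue at rate $a$. Otherwise, stop observing. In both cases, cache the file if its last estimate exceeds $x_b$. By Lemma 1(ii) and (iii), this design is admissible whenever

$$\mathbb E[\theta;\,|X_1-x_b|\le\zeta] \tag{22}$$

is below a positive constant depending on $a$ and $\epsilon$.

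Had the observation always continued, it would have produced an estimate $X$ of precision $b$. Given $\theta$, the difference $X-X_1$ is $N(0,\sigma^2)$ with $\sigma^2=1/b_1-1/b$. The two decisions disagree only if $|X-X_1|>\zeta$. After rescaling to meet the capacity,

$$V(t,\kappa)\ge H(b,\kappa)-2(1+1/\kappa)\,e^{-\zeta^2/(2\sigma^2)}. \tag{23}$$

For (a), the quantity (22) is at most $2\zeta\sqrt{a_0t}$. Fix a small $\zeta$ and let $s\uparrow t$. Then $b-a_0t=(a-a_0)(t-s)$, while the error in (23) is $o(t-s)$. Strictness follows from (21).

For (b), we have $\Pr(X>\lambda+u/\sqrt b)=\kappa-(\varrho(\lambda)u+o(1))/\sqrt b$. Hence $\sqrt b(x_b-\lambda)\to0$. The rules $\mathbf 1\{X>x_b\}$ and $\mathbf 1\{\theta>\lambda\}$ both select a fraction $\kappa$. The loss is therefore the expectation of $|\theta-\lambda|$ on the event that they disagree. Substituting $\theta=\lambda+u/\sqrt b$ gives

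$$H(\infty,\kappa)-H(b,\kappa)\sim\frac{\varrho(\lambda)}b\int|u|\,\Phi(-|u|)\,du=\frac{\varrho(\lambda)}{2b}.$$

This proves the claim for the baseline. Together with part (a) and Theorem 1(d), it gives the lower bound on the loss in both interactive models.

For the matching upper bound, take $s=\eta t$ and a small fixed $\zeta$. The upper limit of (22) as $t\to\infty$ is at most $\int_{|x-\lambda|\le2\zeta}x\,\nu(dx)$, so the design is eventually admissible. The error in (23) is exponentially small in $t$. Finally, let $\eta\to0$ and $a\uparrow a^*$. ■

*1) Effects of the privacy budget:* By Theorem 2, the largest saving in users over the baseline is $a^*/a_0$. Table II evaluates (5). The saving tends to one as $\epsilon\to0$ and to four as $\epsilon\to\infty$.

**TABLE II: Information Rates**

| $\epsilon$ | $a_0$ | $a^*$ | $a^*/a_0$ |
|---|---|---|---|
| 0.5 | 0.064 | 0.068 | 1.06 |
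| 1 | 0.272 | 0.345 | 1.27 |
| 2 | 1.381 | 2.689 | 1.95 |
| 4 | 13.15 | 40.17 | 3.05 |

*2) Effects of the number of users:* The optimal hit ratio tends to that of random caching, $\kappa$, as $t\to0$. It tends to $H(\infty,\kappa)$ as $t\to\infty$. For the Zipf profile with exponent $z\in(0,1)$, (20) becomes

$$V(t,\kappa)=\kappa^{1-z}-\frac{\kappa^{1+z}}{2z(1-z)\,a^*t}+o(1/t).$$

## VI. Conclusion

For large catalogs with i.i.d. weights satisfying the assumption of Section III, we determined the optimal caching revenue over all sequentially interactive LDP protocols. The answer is a control problem for one file, and privacy enters it only through the rate region $\mathcal A$. An $R$-round protocol attains the optimum with a relative overhead of $3/R$ in users. At finite $t$, our formula is variational, and we give no rate of convergence in $F$. For fully interactive protocols, we proved an upper bound at every $t$ and, under a density condition, the exact loss as $t\to\infty$. Their exact value at finite $t$ remains open.
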